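# Near Optimal Routing from Link Loads with Poly-logarithmic Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multicommodity routing in a directed network in which every commodity is controlled by its own agent, and the agents interact only through a billboard that posts the approximate load of each edge. For fixed paths, convergence in a poly-logarithmic number of rounds is known. When the agents must also choose their paths, the known mechanisms take time linear in the maximum path length $L$. We remove this dependence with the following rule:

> Route for a common estimate of the traffic, run flow control on those routes, and raise the estimate for the source–sink pairs whose routes turned out to be expensive.

The mechanism never overloads an edge. In poly-logarithmically many rounds it reaches a $1-\epsilon$ approximation of the maximum benefit flow, and an extension does the same for the maximum concurrent flow. It uses polynomial local computation and tolerates inverse poly-logarithmic errors in the posted loads. It is not stateless: the agents keep memory, start together, know the graph, and read the same billboard.

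We also prove that access to the rest of the network is essential. If each agent sees only the edges on its own source–sink paths, and the posted loads carry adversarial errors of inverse polynomial size, then $\Omega(L)$ rounds are necessary. This bound is tight up to poly-logarithmic factors.

## 1 Introduction

The users of a decentralized network have two decisions to make: how much traffic to send, and where to send it. The first is *flow control* and the second is *routing*. This paper asks how many rounds of congestion feedback the users need in order to make both decisions nearly optimally, when none of them knows who the others are or what they want.

Awerbuch and Khandekar [5] gave a stateless flow control mechanism with poly-logarithmic convergence, for commodities that each follow one prescribed path. The distributed routing algorithms with which they compare it [4, 7] keep state, and still need a number of rounds linear in the maximum path length $L$. Since $L$ may be polynomial in the size of the network, the two problems were separated by an exponential gap.

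The factor $L$ has a simple source. Routing is flow control with one variable per path. The convergence time of flow control is logarithmic in the number of variables, and a network with $m$ edges can have $m^{\Omega(L)}$ paths.

**Learning the traffic.** There are exponentially many paths, but at most $m^2$ source–sink pairs. Anyone who knew the traffic between these pairs could compute good routes without feedback. We therefore apply multiplicative updates to a public estimate of the traffic, and leave the choice of paths to local computation.

The agents cannot hope to recover the traffic itself. Over its whole run, our mechanism needs only poly-logarithmically many bits per edge, whereas the traffic matrix may have $\Omega(m^2)$ entries. Instead we show that whenever the routes computed for the estimate serve the real users badly, the prices produced by flow control expose a large error in the estimate. This can happen only logarithmically many times. Thus routing reduces to logarithmically many runs of flow control.

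## 2 The billboard framework and our results

Let $G=(V,E)$ be a directed graph with $m$ edges and capacities $c(e)\in[1,C]$. There are at least one and at most $k$ commodities. Commodity $i$ has a source $s_i$, a sink $t_i\neq s_i$ reachable from $s_i$, a benefit $b_i\in[1,B]$ per unit of flow, and a demand $d_i\in[1,\infty]$. Its flow $f_i$ is a nonnegative combination of simple $s_i$–$t_i$ paths, of total value $|f_i|$. Let $L$ be the largest number of edges on such a path. The *load* of an edge and the total benefit are

$$\ell(e)=\frac{\sum_i f_i(e)}{c(e)},\qquad U(f)=\sum_i b_i|f_i| .$$

A flow is *feasible* if all loads are at most $1$. We consider two objectives.

- *Maximum benefit.* Agent $i$ may never send more than $d_i$. The optimum $U^*$ is the largest benefit of a feasible flow.
- *Maximum concurrent flow.* Here $d_i\in[1,C]$. The optimum $\gamma^*$ is the largest $\gamma$ for which some feasible flow has $|f_i|=\gamma d_i$ for all $i$. Equivalently, $1/\gamma^*$ is the least maximum load with which all demands can be routed.

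**Billboard framework.** We use the billboard model of [4, 7], and additionally allow measurement errors. Agent $i$ knows its own commodity, the capacitated graph, and the parameters $k,B,C,\epsilon$. It knows nothing about the other commodities. In each round:

- every agent sends a flow of its own commodity;
- the billboard then posts a *reading* $\tilde\ell(e)$ for each edge, with $|\tilde\ell(e)-\ell(e)|\le\tau$.

The errors are adversarial, and all agents see the same readings. The errors also prevent agents from passing messages in the low-order digits of their flows. The agents start in a common round and may keep state. We treat arithmetic, powers and logarithms as exact operations. Throughout, $\epsilon\in(0,1)$ and

$$\Lambda=\ln(2mkBC/\epsilon).$$

**Theorem 1.** *There is an absolute constant $c_1>0$ such that the following holds if $\tau\le c_1\epsilon^2/\Lambda$. The deterministic mechanism of Fig. 2 sends a feasible flow in every round, and reaches benefit at least $(1-\epsilon)U^*$ within*

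$$O\left(\Lambda^3/\epsilon^4\right)$$

*rounds. Each agent runs in time polynomial in $m$, $\Lambda$ and $1/\epsilon$.*

**Theorem 2.** *In the same framework, and with the same bound on $\tau$, there is a deterministic mechanism for maximum concurrent flow that sends a feasible flow in every round and uses polynomial local computation. Within $O(\Lambda^4\epsilon^{-6}\log(2+\Lambda/\epsilon))$ rounds it gives every commodity a flow of value at least $(1-\epsilon)\gamma^*d_i$.*

**Local mechanisms.** In the flow control mechanism of [5], an agent looks only at its own path. The analogue for routing is an agent that looks only at $G_i$, the union of its $s_i$–$t_i$ paths.

Let the vertices have distinct names from $\{1,\dots,|V|^3\}$. A mechanism is *local* if each agent's flow is determined by its commodity, the named capacitated graph $G_i$, the earlier readings on $G_i$, the numerical parameters (including $m$ and $L$), and private and shared random coins. Memory and computation are unrestricted.

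To allow for global statistics such as the maximum load, we also permit *announcements*. Before each round, a party that knows everything may send one $\beta$-bit message to all agents.

**Theorem 3.** *For all integers $H,\alpha,\beta\ge1$ and every $\tau\in(0,1)$, there is an acyclic maximum benefit instance of size $(2H\alpha\beta/\tau)^{O(1)}$, with $L=2H+1$, that has the following property. For every local mechanism with $\beta$-bit announcements, there are a naming of the vertices and an adversary with errors at most $\tau$ such that, with probability at least $9/10$, none of the first $H$ flows is both feasible and of benefit at least $U^*/\alpha$.*

*Conversely, if $\tau\le c_1\epsilon^2/\Lambda$, then a local mechanism without announcements reaches a feasible flow of benefit at least $(1-\epsilon)U^*$ on every instance within $O(L\Lambda^2/\epsilon^2)$ rounds.*

Take $H=\alpha=\beta=1/\tau$. Local mechanisms then need $m^{\Omega(1)}$ rounds even for an $m^{\Omega(1)}$-approximation, with errors of size $m^{-\Omega(1)}$. On the same instances, Theorem 1 gives a near optimal flow in poly-logarithmically many rounds.

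### 2.1 Previous work

**Flow control and explicit linear programs.** Garg and Young [14] gave a stateless flow control protocol whose convergence time is linear in $B$. Awerbuch and Khandekar made the time poly-logarithmic [5] and extended the result to positive linear programs [6]. Later solvers need about $\log^2/\epsilon^2$ iterations [1, 13], and recently about $\log^2/\epsilon$ [12]. These bounds contain the logarithm of the number of variables, which brings back the factor $L$ when the variables are paths.

**Routing.** The closest results are those of Awerbuch, Khandekar and Rao [7] and of Awerbuch and Khandekar [4], whose convergence times are linear in $L$. We know of no earlier poly-logarithmic bound in this framework for general directed graphs.

In other models, the message-passing algorithms of [16] take time polynomial in the path length. The parallel algorithms of [17] concern undirected graphs and receive the demands as input. Chen, Graur and Sidford [10] reduce directed multicommodity flow to single-commodity problems, which they solve one commodity after another. Oblivious routing uses no feedback at all. Its competitive ratio is $O(\log|V|)$ in undirected graphs [23], but can be $\Omega(\sqrt{|V|})$ in directed graphs [8].

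| Problem [citation] | Stateless | Convergence time |
|---|---|---|
| flow control [14] | yes | $B\cdot(\Lambda/\epsilon)^{O(1)}$ |
| flow control [5] | yes | $(\Lambda/\epsilon)^{O(1)}$ |
| routing [4, 7] | no | $L\cdot(\Lambda/\epsilon)^{O(1)}$ |
| routing, graph and billboard visible [*this paper*] | no | $(\Lambda/\epsilon)^{O(1)}$ |
| routing, local agents, adversarial errors [*this paper*] | either | $\Omega(L)$ |

Fig. 1: Rounds needed to reach a near optimal flow.

**Sources of the techniques.** Estimating traffic from link loads by entropy methods [26], and routing for the estimate [24], are established ideas in traffic engineering. Correcting a public estimate by multiplicative weights is the method of Hardt and Rothblum [18] in differential privacy. Ullman [25] drives such corrections with dual certificates. The reweighting schemes of Clarkson [11] and Assadi [3] are similar in spirit. Our Theorem 5 is a standard entropic regret bound (see, e.g., [19]).

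Our flow control routine is an Arimoto-type iteration [2], and its convergence rate is not new. We analyze it because we need feasibility in every round, tolerance to errors, and public prices all at once. The new step is the use of these prices, capped at the benefit, to learn routes (Lemma 2).

The lower bound uses the convexity device of Behrend [9] and Hesse [20]. It also uses indistinguishability in the style of [22], and answers given by expectations as in the statistical query model [21].

## 3 The mechanism

Set $\eta=\epsilon/10$. Each agent rounds its benefit down to a power of $1+\eta$. Until the end of the proof of Theorem 1, $b_i$, $U$ and $U^*$ refer to the rounded benefits.

A *type* is a triple $\theta=(s,t,b_\theta)$, where $t\ne s$ is reachable from $s$ and $b_\theta\in[1,B]$ is a power of $1+\eta$. The set $\Theta$ of all types is public, and its size is $K\le m^2(1+\log_{1+\eta}B)$. Commodity $i$ has a type $\theta(i)$. A type may belong to many commodities or to none.

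A *route* $\rho_\theta\in[0,1]^E$ is a convex combination of simple $s$–$t$ paths. A *table* $\rho$ assigns a route to every type. We measure traffic in units of benefit, so a table *carries* a vector $y\in\mathbb R_+^\Theta$ if

$$\sum_\theta \frac{y_\theta}{b_\theta}\,\rho_\theta(e)\le c(e)\qquad\text{for all }e\in E. \tag{1}$$

Let $\mathcal Y$ be the set of vectors carried by some table. The parameters of the mechanism are

$$M=mBC,\qquad \mu=\frac2\eta\ln\frac{M(m+k)}{\eta},\qquad \tau_0=\frac{\eta}{4\mu},$$

$$S=\left\lceil\frac{\mu\ln(2kM)}{\eta}\right\rceil,\qquad T=\left\lceil\frac{1+\ln(KM)}{\eta^2}\right\rceil .$$

We choose $c_1$ small enough that $\tau\le\tau_0$.

> **(a) Procedure MAIN for commodity $i$**
> 1. Set $Q\leftarrow0\in\mathbb R^\Theta$.
> 2. For phases $n=1,\dots,T$, call ROUTETABLE, FLOWCONTROL and TOLLUPDATE.
> 3. Send the flow $\frac1T\sum_n f_i^n$.
>
> **(b) Procedure ROUTETABLE**
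> 1. Let $y$ be the maximizer over $\mathcal Y$ of $F_Q(y)=\sum_\theta y_\theta\,(Q_\theta+1-\ln(Ky_\theta))$.
> 2. By a fixed deterministic algorithm, compute a table $\rho$ that carries some $\tilde y$ with $\|\tilde y-y\|_1\le\eta$.
>
> **(c) Procedure FLOWCONTROL**
> 1. Set $x_i\leftarrow1/(2k)$.
> 2. Repeat for $S$ rounds:
>    - Send $x_i/b_i$ units along $\rho_{\theta(i)}$ and read the billboard.
>    - Set $p(e)\leftarrow M(\tilde\ell(e)+\tau_0)^\mu$ for all $e$, and $\sigma_i\leftarrow M\big(x_i/(b_id_i)\big)^\mu$.
>    - Set $\pi_i\leftarrow\sum_e\frac{p(e)\rho_{\theta(i)}(e)}{b_ic(e)}+\frac{\sigma_i}{b_id_i}$ and $x_i\leftarrow x_i\,\pi_i^{-1/\mu}$.
> 3. Let $f_i^n$, $\bar p$ and $\bar\sigma_i$ be the averages of the flow sent, of $p$ and of $\sigma_i$ over these rounds.
>
> **(d) Procedure TOLLUPDATE**
> 1. For each type $\theta$, set $q_\theta\leftarrow\min\Big\{1,\ \sum_e\frac{\bar p(e)\rho_\theta(e)}{b_\theta c(e)}\Big\}$ and $Q_\theta\leftarrow Q_\theta+\eta q_\theta$.

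Fig. 2: The maximum benefit routing mechanism. We use $0\ln0=0$ and $1/\infty=0$.

**The ROUTETABLE procedure.** The vector $y$ is the current *estimate* of the traffic admitted by an optimal solution. Without the constraint $y\in\mathcal Y$, it would be $y_\theta=e^{Q_\theta}/K$. The procedure depends only on public data, so all agents obtain the same table. It could equally be run by a single controller that sees nothing but the graph and the readings.

**The FLOWCONTROL procedure.** All the feedback is gathered here. The routes are frozen, and agent $i$ adjusts only its benefit rate $x_i$. The number $p(e)$ is the price of the whole capacity of $e$, and $\sigma_i$ is a private price on the agent's demand. The agent raises its rate when its cost per unit of benefit, $\pi_i$, is below $1$, and lowers it when the cost is above $1$.

**The TOLLUPDATE procedure.** The *toll* $q_\theta$ is the cost of the route of type $\theta$ per unit of benefit, capped at $1$. Every agent can compute it for every type. Types with high tolls receive more weight when the next table is chosen. The cap keeps the updates bounded however long the routes are.

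## 4 Analysis

**Notations.** For a nonnegative vector $z$, let $|z|$ be the sum of its entries. A superscript $n$ refers to phase $n$, and $U^n=U(f^n)$. Fix an optimal flow $f^*$. Put $x_i^*=b_i|f_i^*|$ and $y^*_\theta=\sum_{i:\theta(i)=\theta}x_i^*$. Merging the flows of each type shows that $y^*\in\mathcal Y$. Clearly $|y^*|=U^*$.

### 4.1 Preliminary observations

**Lemma 1.** *The set $\mathcal Y$ is a polytope that contains $(1/K,\dots,1/K)$, and $|y|\le M$ for all $y\in\mathcal Y$. Moreover $1\le U^*\le M$, and* ROUTETABLE *can be implemented in polynomial time.*

*Proof.* By flow decomposition, $\mathcal Y$ is a linear image of the polytope of feasible $K$-commodity flows, written with one variable per type and edge. A feasible flow has total value at most $\sum_ec(e)\le mC$, which gives both upper bounds. Any flow of total value at most $1$ is feasible. This gives $(1/K,\dots,1/K)\in\mathcal Y$ and $U^*\ge1$.

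At a positive $y\in\mathcal Y$, the second derivative of $-F_Q$ in direction $v$ is $\sum_\theta v_\theta^2/y_\theta\ge\|v\|_1^2/M$. So the maximizer is unique, and every point of $\mathcal Y$ whose value is within $\eta^2/(2M)$ of the maximum lies within $\ell_1$-distance $\eta$ of it. The ellipsoid method on the edge formulation finds such a point in polynomial time [15]. Decomposing its flows into paths gives the table. A type with no flow is given an arbitrary path. □

### 4.2 Main theorems

The first key theorem describes flow control. We state it for a general packing program

$$\max\{|x| : Ax\le\mathbf 1,\ x\ge0\}.$$

Assume that $A$ has entries in $[0,1]$, at most $m+k$ rows, at most $N$ columns and no zero column, and that the optimum is at most $M$. Start from $x_j=1/(2N)$ and repeat

$$p_h=M\hat\ell_h^{\,\mu},\qquad \pi=A^{\mathsf T}p,\qquad x_j\leftarrow x_j\,\pi_j^{-1/\mu}. \tag{2}$$

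Here $\hat\ell_h$ is an arbitrary number in $[(Ax)_h,\,(Ax)_h+2\tau_0]$.

**Theorem 4 (Flow control).** *Every iterate of (2) satisfies $Ax\le\mathbf 1$. Let $\bar x$ and $\bar p$ be the averages of the first $\lceil\mu\ln(2NM)/\eta\rceil$ iterates and of their price vectors. Then*

$$A^{\mathsf T}\bar p\ge(1-\eta)\mathbf 1\qquad\text{and}\qquad|\bar p|\le(1+3\eta)|\bar x|+\eta .$$

The second key theorem says that, on average, the estimates pay almost as much toll as the optimal traffic would.

**Theorem 5 (Learning).** *For any tolls $q^1,\dots,q^T\in[0,1]^\Theta$, the estimates satisfy*

$$\frac1T\sum_n\langle q^n,y^*\rangle\le\frac{1+\eta}T\sum_n\langle q^n,y^n\rangle+\eta U^* .$$

These theorems are proved in Sections 5 and 6. The next lemma connects them. It implies that in a phase of low benefit, the optimal traffic pays much more toll than the estimate does.

**Lemma 2 (Separation).** *All flows sent in phase $n$ respect the capacities and the demands, and*

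$$\langle q^n,y^n\rangle\le|\bar p^n|+\eta, \tag{3}$$

$$\langle q^n,y^*\rangle\ge(1-\eta)U^*-|\bar\sigma^n|, \tag{4}$$

$$|\bar p^n|+|\bar\sigma^n|\le(1+3\eta)U^n+\eta. \tag{5}$$

*Proof.* We drop the superscript. Consider the packing program with one column per commodity and the following rows:

- one row per edge $e$, with entries $\rho_{\theta(i)}(e)/(b_ic(e))$;
- one row per commodity $i$, with the entry $1/(b_id_i)$ in column $i$ and zeros elsewhere.

It meets the assumptions of Theorem 4 with $N=k$. Since $\tilde\ell(e)+\tau_0\in[\ell(e),\ell(e)+2\tau_0]$, FLOWCONTROL is an execution of (2), with price vector $(p,\sigma)$. This proves feasibility and (5).

The table carries $\tilde y$. Hence, by (1),

$$\langle q,\tilde y\rangle\le\sum_e\frac{\bar p(e)}{c(e)}\sum_\theta\frac{\tilde y_\theta}{b_\theta}\rho_\theta(e)\le|\bar p| .$$

As $q\in[0,1]^\Theta$ and $\|y-\tilde y\|_1\le\eta$, we obtain (3).

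Finally, every commodity $i$ satisfies

$$q_{\theta(i)}+\frac{\bar\sigma_i}{b_id_i}\ge1-\eta .$$

This is obvious if $q_{\theta(i)}=1$. Otherwise it is the first inequality of Theorem 4. Multiply by $x_i^*$, use $x_i^*\le b_id_i$, and sum over $i$ to get (4). □

*Proof of Theorem 1.* The final flow is an average of flows that respect the capacities and demands, so it respects them too. Its benefit is $\bar U=\frac1T\sum_nU^n$. Apply (4), Theorem 5, (3) and (5), in this order:

$$
\begin{aligned}
(1-\eta)U^*&\le\frac1T\sum_n\big(\langle q^n,y^*\rangle+|\bar\sigma^n|\big)\\
&\le\frac{1+\eta}T\sum_n\big(|\bar p^n|+\eta+|\bar\sigma^n|\big)+\eta U^*\\
&\le(1+\eta)\big((1+3\eta)\bar U+2\eta\big)+\eta U^* .
\end{aligned}
$$

Since $2\eta(1+\eta)\le3\eta U^*$, we conclude that

$$\bar U\ge\frac{1-5\eta}{(1+\eta)(1+3\eta)}\,U^*\ge(1-9\eta)U^* .$$

Rounding the benefits lost a factor of at most $1+\eta$. So the flow achieves at least $1-10\eta=1-\epsilon$ times the original optimum. The number of rounds is $TS+1$, where $T=O(\Lambda/\epsilon^2)$ and $S=O(\Lambda^2/\epsilon^2)$. Lemma 1 bounds the local computation. □

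*Remark (recovery from faults).* Given a common round counter, the mechanism can run forever in epochs. Let $g_i$ be agent $i$'s output from the last epoch, replaced by zero if it is not a valid flow for its commodity. Replace each round that would send $f_i$ by two rounds, which send $(1-\eta)g_i+\eta f_i$ and $(1-\eta)g_i$. If $\tau\le\eta\tau_0/2$, the difference of the two readings determines the loads of $f$ to within $\tau_0$. So once a full epoch has passed since the last memory fault or change of commodities, every round is feasible and has benefit at least $(1-2\epsilon)U^*$.

### 4.3 Concurrent flow

*Proof of Theorem 2.* In this proof $\eta=\epsilon/5$. Note that $1/(kC)\le\gamma^*\le mC$. We first describe a test for a guess $\gamma\ge1/(kC)$.

**Computing routes.** Agent $i$ keeps a private weight $w_i$, initially $1$. Repeat the following $J=\lceil\eta^{-2}\ln(2k)\rceil$ times. Run Theorem 1 with accuracy $\eta$, demands $\gamma d_i$ and benefits $Cw_i/d_i$. If agent $i$ ends with a fraction $z_i$ of its demand, it sets

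$$w_i\leftarrow\min\{3k^2,\ w_i(1+\eta(1-z_i))\}.$$

These benefits lie in $[1,3k^2C]$. Multiplying all capacities and demands by $kC$ makes the demands at least $1$. Thus Theorem 1 applies with $\Lambda$ increased by a constant factor, and we decrease $c_1$ accordingly.

Suppose that $\gamma\le\gamma^*$. Then every run has $\sum_iw_iz_i\ge(1-\eta)\sum_iw_i$, so the total weight grows by a factor of at most $1+\eta^2$ per run. It therefore stays below $ke^{\eta^2J}\le3k^2$, and the cap on $w_i$ has no effect. Since $(1+\eta)^u\le1+\eta u$ on $[0,1]$, each agent satisfies

$$(1+\eta)^{\sum(1-z_i)}\le ke^{\eta^2J}\le e^{2\eta^2J},$$

where the sum is over the runs. The average of $1-z_i$ is therefore at most $3\eta$.

Whatever the guess, each agent averages its $J$ flows, which are nonzero, and normalizes the result to a route. Let $\gamma'$ be the largest factor for which sending $\gamma'd_i$ along these routes is feasible. We have shown that $\gamma\le\gamma^*$ implies $\gamma'\ge(1-3\eta)\gamma$.

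**Measuring the routes.** Each agent sends $\kappa d_i$ along its route, starting from $\kappa=1/(kC)$. Let $\hat\ell=\max_e\tilde\ell(e)+\tau_1$, where $\tau_1=\eta/4\ge\tau$. Double $\kappa$ as long as $\hat\ell\le1/2$. All these flows are feasible, and the doubling stops within $O(\Lambda)$ rounds.

At that point the true maximum load $\kappa/\gamma'$ lies in $[(1-\eta)\hat\ell,\hat\ell]$. So the public number $\hat\gamma=\kappa/\hat\ell$ lies in $[(1-\eta)\gamma',\gamma']$. The test *succeeds* if $\hat\gamma\ge(1-4\eta)\gamma$. It succeeds whenever $\gamma\le\gamma^*$.

**Searching.** Run binary search over the guesses $(1+\eta)^j/(kC)$. Keep a lower guess whose test has succeeded and an upper guess known to exceed $\gamma^*$. After $O(\log(2+\Lambda/\eta))$ tests the two are adjacent. The routes of the lower guess then have

$$\hat\gamma\ge\frac{1-4\eta}{1+\eta}\,\gamma^*\ge(1-\epsilon)\gamma^*,$$

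and the agents send $\hat\gamma d_i$ along them. Each test takes $O(\Lambda^4/\epsilon^6)$ rounds. □

## 5 Flow control: proof of Theorem 4

Write $\ell=Ax$. All iterates are positive. As no column is zero, every $\pi_j$ is positive too. We first show that every iterate satisfies

$$M\sum_h\ell_h^{\mu+1}\le|x|. \tag{6}$$

Initially $\ell_h\le|x|\le1/2$, so (6) follows from $2^\mu\ge M(m+k)$.

Now let $x'_j=x_j\kappa_j$, where $\kappa_j=\pi_j^{-1/\mu}$, and let $\ell'=Ax'$. For each nonzero row $h$, Jensen's inequality with weights $A_{hj}x_j/\ell_h$ gives

$$(\ell'_h)^{\mu+1}\le\ell_h^\mu\sum_jA_{hj}x_j\kappa_j^{\mu+1}.$$

Multiply by $M$, use $M\ell_h^\mu\le p_h$, and sum over $h$:

$$M\sum_h(\ell'_h)^{\mu+1}\le\sum_j\pi_jx_j\kappa_j^{\mu+1}=\sum_jx_j\kappa_j=|x'| .$$

This proves (6).

**Feasibility.** Let $\ell_{\max}=\max_h\ell_h$. The vector $x/\ell_{\max}$ is feasible, so $|x|\le M\ell_{\max}$. By (6), $\ell_{\max}^{\mu+1}\le\ell_{\max}$, and hence $\ell_{\max}\le1$.

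**The total price is small.** If $\ell_h\le1-\eta$, then $\hat\ell_h\le1-\eta/2$, and

$$p_h\le Me^{-\eta\mu/2}=\frac{\eta}{m+k}.$$

Otherwise $\hat\ell_h\le(1+4\tau_0)\ell_h$. Since $\eta\le1/10$,

$$p_h\le e^\eta M\ell_h^\mu\le\frac{e^\eta}{1-\eta}M\ell_h^{\mu+1}\le(1+3\eta)M\ell_h^{\mu+1}.$$

Summing over the rows and using (6), we get $|p|\le(1+3\eta)|x|+\eta$ in every iteration. The same bound then holds for the averages.

**Every column is expensive on average.** Let $S'=\lceil\mu\ln(2NM)/\eta\rceil$. The variable $x_j$ starts at $1/(2N)$ and, by feasibility, is at most $M$ after $S'$ updates. So the product of the first $S'$ values of $\pi_j$ is at least $(2NM)^{-\mu}$. Their geometric mean is at least $e^{-\eta}$. Their arithmetic mean, which equals $(A^{\mathsf T}\bar p)_j$, is therefore at least $1-\eta$. □

## 6 Learning: proof of Theorem 5

We use the potential $\Psi(Q)=\max_{z\in\mathcal Y}F_Q(z)$. For $z\ge0$ and $u>0$,

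$$z\,(1-\ln(z/u))\le u. \tag{7}$$

Taking $u=1/K$ in each coordinate gives $\Psi(0)\le1$.

Let $y$ maximize $F_Q$. All coordinates of $y$ are positive, since otherwise the derivative of $F_Q$ towards $(1/K,\dots,1/K)\in\mathcal Y$ would be $+\infty$. For $z\in\mathcal Y$ and $q\in[0,1]^\Theta$,

$$
\begin{aligned}
F_{Q+\eta q}(z)-F_Q(y)={}&\sum_\theta\big(Q_\theta-\ln(Ky_\theta)\big)(z_\theta-y_\theta)\\
&+\sum_\theta\left[z_\theta\Big(1-\ln\frac{z_\theta}{y_\theta e^{\eta q_\theta}}\Big)-y_\theta\right].
\end{aligned}
$$

The first sum is $\langle\nabla F_Q(y),z-y\rangle$, which is at most $0$ by the optimality of $y$. By (7), the second sum is at most

$$\sum_\theta y_\theta(e^{\eta q_\theta}-1)\le\eta(1+\eta)\langle q,y\rangle .$$

So phase $n$ increases $\Psi$ by at most $\eta(1+\eta)\langle q^n,y^n\rangle$.

After the last phase $Q=\eta\sum_nq^n$. Since $y^*\in\mathcal Y$ and $y^*_\theta\le M$,

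$$\eta\sum_n\langle q^n,y^*\rangle-U^*\ln(KM)\le F_Q(y^*)\le\Psi(Q)\le1+\eta(1+\eta)\sum_n\langle q^n,y^n\rangle .$$

Because $U^*\ge1$, we have $1+U^*\ln(KM)\le\eta^2TU^*$. Dividing by $\eta T$ completes the proof. □

## 7 Local mechanisms: proof of Theorem 3

The upper bound follows from Theorem 4. Use one column for each commodity and each of its simple paths, with edge rows and demand rows as in Lemma 2. We may take $N=k(m+1)^L$. An agent updates its columns using only the readings on $G_i$, and finally sends the average $\bar x$. Weak duality gives

$$(1-\eta)U^*\le|\bar p|\le(1+3\eta)|\bar x|+\eta .$$

Thus $|\bar x|\ge(1-\epsilon)U^*$ after $O(L\Lambda^2/\epsilon^2)$ rounds.

For the lower bound we give each commodity one good path. All ways of leaving this path have little capacity, and the readings reveal the path at the rate of one layer per round.

### 7.1 The network

Let

$$a=\alpha(H+3),\qquad w=a^2-a+1,\qquad Z=Ha^2+1,\qquad \xi=\beta Z/\tau,$$

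$$C=\lceil c_0\xi^3\rceil,\qquad D=wC,\qquad P=ZD^2+1,$$

where $c_0$ is a sufficiently large absolute constant.

**The pattern.** Let $\Sigma=\{0,\dots,a-1\}$. The pattern $\Gamma$ is a layered de Bruijn graph with a source, a sink and $H$ layers between them. Layer $1$ is $\{0\}\times\Sigma$, and each later layer is $\Sigma^2$. A node $(u,v)$ has an arc to every node $(v,v')$ of the next layer. The source has arcs to all of layer $1$, and all of layer $H$ has arcs to the sink.

Source–sink paths correspond to words $u_1\cdots u_H$. The path of a word visits $(u_{t-1},u_t)$ in layer $t$, where $u_0=0$. In each layer, call $(0,0)$ the *spine* node, and call the $a-1$ nodes $(0,v)$ with $v\ne0$ the *exits*.

Permuting the values of the $t$-th symbol is an automorphism of $\Gamma$ that moves only layers $t$ and $t+1$. Let $\mathcal A_r$ be the group generated by these automorphisms for $t\ge r$. It has three properties:

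- it fixes the source, the sink and every node of the layers below $r$;
- it is transitive on the set formed by the spine node and the exits of layer $r$;
- it is transitive on every layer above $r$.

**Slots.** The integers $0,\dots,Z$ are called *slots*. Slots $0$ and $Z$ belong to the source and the sink. Slots $(t-1)a^2+1,\dots,ta^2$ belong to layer $t$.

For each $\lambda\in\{1,\dots,D\}$ we define an injective map $\phi_\lambda$ from nodes to slots. In every layer, the exits take the first $a-1$ slots in a fixed order. The other $w$ elements of $\Sigma^2$ take the remaining $w$ slots in a fixed cyclic order, shifted by $\lambda$. In layer $1$, only the nodes that exist are assigned.

**The graph.** A *site* is a pair $(j,z)$, where $j$ is a slot and $z\in\mathbb Z_P^2$. A site with $j\in\{0,Z\}$ is a single vertex. Every other site is a directed edge with its own two endpoints, which we call a *link*.

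Let $v_\lambda=(\lambda,\lambda^2)$. There is one commodity $(x,\lambda)$ for each $x\in\mathbb Z_P^2$ and each $\lambda$, so $k=P^2D$. Its *copy* of a node $u$ of $\Gamma$ is the site

$$\big(\phi_\lambda(u),\ x+\phi_\lambda(u)\,v_\lambda\big).$$

Its source and sink are its copies of those of $\Gamma$. For each arc $(u,u')$ of $\Gamma$, it contributes a *connector* edge from the end of its copy of $u$ to the start of its copy of $u'$. All edges have capacity $C$, and all demands and benefits are $1$. The size of the instance is $(2H\alpha\beta/\tau)^{O(1)}$.

**Lemma 3.**

1. *Two distinct commodities share at most one site. They share none if they have the same $\lambda$.*
2. *The graph $G_i$ of a commodity is exactly its copy of $\Gamma$. In particular, $L=2H+1$.*
3. *$U^*=k$, and the exit links of any one layer have total capacity at most $k/a$.*

*Proof.* If $(x,\lambda)$ and $(x',\lambda')$ share sites in two slots $j\ne j'$, then $(j-j')(\lambda-\lambda')\equiv0\pmod P$. This product has absolute value below $P$, so $\lambda=\lambda'$. When $\lambda=\lambda'$, one common site already forces $x=x'$. This proves (1). It also shows that each connector belongs to exactly one commodity.

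Consider a path from $(0,x)$ to $(Z,x+Zv_\lambda)$. Suppose that its $h$-th connector advances by $g_h>0$ slots and belongs to a commodity with parameter $\lambda_h$. Then

$$\sum_hg_h=Z\qquad\text{and}\qquad\sum_hg_hv_{\lambda_h}\equiv Zv_\lambda\pmod P .$$

All coordinates in the congruence lie in $[0,P)$, so it is an equality. It follows that $\sum_hg_h(\lambda_h-\lambda)^2=0$. Thus every $\lambda_h$ equals $\lambda$. By (1), the path never leaves the copy of $(x,\lambda)$. This proves (2).

Route every commodity along its spine. A link that is not an exit link is the spine copy of exactly $D/w=C$ commodities, so this flow is feasible and $U^*=k$. The exit links of a layer have total capacity $(a-1)P^2C=(a-1)k/w\le k/a$. □

### 7.2 The ideal execution

Fix a local mechanism, its shared coins, and a sequence of $H$ announcements. Give the vertices independent uniform names from $\{1,\dots,|V|^3\}$. By convention, an agent that sees a repeated name sends nothing. The *name* of a link is the pair of names of its endpoints.

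We define the *ideal execution* round by round. Every connector reads $0$. Every link reads the conditional expectation of its load given its own name. The expectation is over all other names and the private coins.

**Lemma 4 (Symmetry).** *In round $r\le H$ of the ideal execution:*

1. *the reading of a link depends only on its name and its slot;*
2. *in the layers above $r$, it depends only on its name and its layer;*
3. *in layer $r$, each commodity sends the same expected flow through its spine node as through each of its exits.*

*Proof.* Assume the lemma for all earlier rounds, and consider a commodity $(x,\lambda)$. Let $\nu(u)$ be the name of its copy of node $u$, and let $\omega$ be its private coins. By (1) for the earlier rounds, its view is determined by $\lambda$ and $\nu$. So its flow through $u$ in round $r$ is a function $\Phi_\lambda(u;\nu,\omega)$ that does not depend on $x$.

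A link in slot $j$ is used by exactly one commodity for each $\lambda$ such that $\phi_\lambda^{-1}(j)$ exists, and it is that commodity's copy of $\phi_\lambda^{-1}(j)$. This proves (1).

Let $g\in\mathcal A_r$. It moves only layers $r,\dots,H$. In those layers, by (2), the earlier readings depend only on names and layers. Hence the namings $\nu$ and $\nu\circ g$ show the agent the same named graph with the same readings, and

$$\Phi_\lambda(u;\nu\circ g,\omega)=\Phi_\lambda(gu;\nu,\omega).$$

The two namings have the same distribution. So the joint distribution of the name and the flow is the same at $u$ as at $gu$.

Transitivity on the spine node and the exits of layer $r$ now gives (3). In a layer $t>r$, transitivity shows that the expected flow of the commodity through a node, given the node's name, depends only on that name, on $t$ and on $\lambda$. Every link of such a layer is used by exactly one commodity for each $\lambda$. Summing over $\lambda$ gives (2). □

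### 7.3 Concentration

We bound the probabilities of two bad events in the ideal execution.

**An inaccurate reading.** A connector has load at most $1/C\le\tau$, so its reading is accurate.

By Lemma 4(1), the flow of a commodity depends only on the names in its own copy and on its own coins. By Lemma 3(1), the commodities through a link share no other site. Given the name of the link, their flows on it are therefore independent. There are at most $D$ such flows, each in $[0,1]$. By Hoeffding's inequality, the reading differs from the load by more than $\tau$ with probability at most $2\exp(-2\tau^2C/w)$.

Over all links and all $H$ rounds, the probability of an inaccurate reading is at most

$$2HZP^2\exp(-2\tau^2C/w). \tag{8}$$

**A favored spine.** Let $X_{i,r}$ be the flow of commodity $i$ through its spine node of layer $r$ in round $r$, minus its average flow through the exits of that layer. This variable lies in $[-1,1]$, and it has mean $0$ by Lemma 4(3).

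For fixed $\lambda$ and $r$, the $P^2$ corresponding variables are independent, by Lemma 3(1). Their sum exceeds $P^2/a$ with probability at most $\exp(-P^2/(2a^2))$. Hence the probability that $\sum_iX_{i,r}>k/a$ for some $r\le H$ is at most

$$HD\exp\big(-P^2/(2a^2)\big). \tag{9}$$

**Choosing the names.** Both exponential factors in (8) and (9) are at most $e^{-c_0\xi}$, and the factors in front of them are polynomial in $c_0\xi$. There are $2^{\beta H}\le e^\xi$ sequences of announcements. For large $c_0$, a union bound shows that, with probability at least $19/20$, neither bad event occurs for any sequence.

This holds for every value of the shared coins. The names are all distinct with probability at least $1/2$. So for some naming with distinct names, all bad events are avoided with probability at least $9/10$ over the coins. Fix this naming.

**The real execution.** The ideal readings of a round depend only on the announcements made before it. The adversary posts them as long as they are accurate, and posts the true loads otherwise. If no bad event occurs, the real execution therefore coincides with the ideal execution for the announcements actually made.

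Suppose in this case that the flow of round $r\le H$ is feasible. Every source–sink path of $\Gamma$ visits either an exit in one of the layers $1,\dots,r$ or the spine node of layer $r$. By Lemma 3(3), those exits carry at most $rk/a$ units in total. The spine nodes of layer $r$ carry at most

$$\sum_iX_{i,r}+\frac{k}{a(a-1)}\le\frac{2k}a$$

units. The benefit is therefore at most $(H+2)k/a<k/\alpha=U^*/\alpha$. This completes the proof of Theorem 3. □
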